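\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Energy in speed scaling systems: how much must an efficient strategyproof mechanism overcharge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users with public workloads and private linear delay costs share a processor which consumes power $s^\alpha$ at speed $s$. We consider strategyproof mechanisms which produce an optimal schedule and cover its energy cost. With nonnegative cost shares, the best worst-case ratio between total charge and energy is exactly $\alpha$ for $\alpha\ge3$, and lies between $\alpha$ and $\alpha+1/19$ for $2\le\alpha<3$. If negative shares are allowed but participation is voluntary, then for every $\alpha\geq 2$ the ratio still stays bounded away from $1$ as the number of users grows.
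\end{abstract}

\section{Introduction}

A shared computer serves its users faster when it spends more energy, and someone has to pay for this energy. The bill can serve a second purpose, which is to make the users reveal how urgent their jobs are. The two purposes conflict, because the prices which keep the users honest may add up to much more than the energy cost.

V\'asquez \cite{V} modelled this situation for a single processor with speed scaling. He asked for strategyproof mechanisms which collect at least the energy cost and at most $\beta$ times this cost, and proposed a mechanism for users with linear delay costs, without bounding its factor $\beta$. D\"urr, Je\.z and V\'asquez \cite{DJV1} obtained $\beta=\alpha+1$, where $\alpha$ is the exponent of the power function. Their mechanism fixes the job order before hearing the users, so its schedule can be far from optimal. They left open how to handle the order, and whether the overcharge can be returned to the users.

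In this paper we ask how small $\beta$ can be when the schedule, including the order, has to be optimal. With nonnegative cost shares, no factor below $\alpha$ is possible. We prove that the pivotal mechanism attains this bound for every $\alpha\ge3$, so for the usual cubic power function the answer is exactly $3$. For $2\le\alpha<3$ we leave an additive gap of $1/19$, which we close only for equal workloads. The upper bound is the harder direction, since the departure of one user can rearrange the whole optimal schedule. We then give an example where, if participation is voluntary, a constant fraction of the energy cost is overcharged whatever rebates are paid and however many users there are. We make no claim about running time.

\section{General Model}

We use the model of \cite{V}, with users of type B. There are $n$ users, and user $i$ has one job, available at time $0$, with a public workload $w_i>0$ and a private penalty $p_i>0$. A regulator receives announced penalties and chooses a job order, an execution length $\ell_i$ for every job, and a cost share $C_i$ for every user. Job $i$ consumes the energy $E_i=w_i^\alpha\ell_i^{1-\alpha}$, where $\alpha\ge2$, and we write $E=\sum_iE_i$. If the job completes at time $t_i$, its owner has the welfare $U_i-p_it_i-C_i$.

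As in \cite[Section 4]{V}, the utilities $U_i$ are not announced, and they are large enough that serving everybody is optimal. An optimal schedule is then one which minimizes the \emph{social cost} $E+\sum_ip_it_i$. We denote the minimum by $\OPT$, and the minimum without user $i$ by $\OPT_{-i}$.

Throughout the paper we write
\[
\gamma=1-1/\alpha,\qquad f(x)=x^\gamma,\qquad c_\alpha=\alpha(\alpha-1)^{-\gamma}.
\]
A \emph{layout} places the jobs side by side on the half-line, starting from $0$, so that job $i$ occupies an interval $[a_i,b_i)$ of length $p_i$. Its cost is $\sum_iw_if(b_i)$, and $F$ denotes the minimum cost of a layout. By \cite[Theorem 3 and its proof]{V}, found independently by Megow and Verschae \cite{MV}, the optimal schedules execute the jobs of an optimal layout from right to left, and satisfy
\begin{equation}\label{eq:opt}
\ell_i=c_\alpha w_if'(b_i),\qquad \OPT=c_\alpha F=\alpha E,\qquad \sum_ip_it_i=(\alpha-1)E.
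\end{equation}

\subsection{Desirable properties of cost sharing mechanisms}

A mechanism may depend arbitrarily on the workloads. Each of the following properties is required for all penalty vectors.
\begin{enumerate}
\item It is \emph{efficient} if its schedule is optimal for the announced penalties.
\item It is \emph{strategyproof} if no user can increase his welfare by announcing a false penalty.
\item It is \emph{$\beta$-budget-balanced} if $E\le\sum_iC_i\le\beta E$.
\item It is \emph{nonnegative} if $C_i\ge0$ for all $i$.
\item It is \emph{voluntary} if $p_it_i+C_i\le\OPT-\OPT_{-i}$ for all $i$ under truthful announcements.
\end{enumerate}
The last property says that nobody prefers to exclude himself, for any utilities under which serving everybody is optimal. Indeed, the least value of $U_i$ compatible with this assumption is $\OPT-\OPT_{-i}$.

\subsection{Efficient strategyproof mechanisms}

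The mechanism X of \cite{V} is strategyproof for a fixed order, but not for the optimal order. Under X, the delay cost and the share of a truthful user add up to $\alpha$ times the energy spent until his job completes. So the second of two identical users gains by overbidding slightly and becoming the first.

We use instead the \emph{pivotal mechanism} of Clarke \cite{Clarke}, which is efficient and charges
\[
C_i^*=\OPT-\OPT_{-i}-p_it_i .
\]
Deleting job $i$ from an optimal schedule and advancing the later jobs gives a schedule for the other users. Hence
\begin{equation}\label{eq:delete}
C_i^*\ \ge\ E_i+\ell_i\sum_{k:\,t_k>t_i}p_k .
\end{equation}
The next lemma is the classical characterization of Groves mechanisms, see Holmstr\"om \cite{Holm}.

\begin{lemma}\label{lem:groves}
An efficient mechanism is strategyproof if and only if $C_i=C_i^*+g_i(p_{-i})$ for some functions $g_i$. Such a mechanism is nonnegative if and only if all $g_i\ge0$, and voluntary if and only if all $g_i\le0$.
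\end{lemma}

\begin{proof}
Fix $p_{-i}$, and let $u(y)=yt_i(y)+C_i(y)$ when user $i$ announces $y$. Strategyproofness means that $u(y')\le u(y)+(y'-y)t_i(y)$ for all $y,y'$. The function $\OPT(y)$ satisfies the same inequalities, so it is sufficient that $u-\OPT$ be constant. Conversely, for $y<y'$ these inequalities bound the absolute change of $u-\OPT$ between $y$ and $y'$ by $(y'-y)(t_i(y)-t_i(y'))$. Cutting $[y,y']$ into $N$ equal parts divides this bound by $N$, so $u-\OPT$ is constant.

We have $0\le C_i^*\le\OPT-\OPT_{-i}$. The right side tends to $0$ with $p_i$, as one sees by adding job $i$ at the left end of a layout. This gives the claim on nonnegativity, and the last claim is immediate.
\end{proof}

\section{Nonnegative cost shares}

By Lemma~\ref{lem:groves}, the pivotal mechanism charges the least among the efficient, strategyproof and nonnegative mechanisms. Let $F_{-i}$ be the minimum cost of a layout without job $i$, and let $M_i=F-F_{-i}$. By \eqref{eq:opt},
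\begin{equation}\label{eq:total}
\sum_iC_i^*=\alpha E+c_\alpha\Big(\sum_iM_i-(1+\gamma)F\Big).
\end{equation}
We are therefore led to a question about the scheduling problem $1||\sum w_jC_j^\gamma$.

\subsection{Optimization problem}

\begin{theorem}\label{thm:marg}
If $\alpha\ge3$, or if all workloads are equal, then $\sum_iM_i\le(1+\gamma)F$. For every $\alpha\ge2$ and every optimal layout,
\[
\sum_iM_i\le(1+\gamma)F+\min\Big\{\frac{F}{19\alpha},\ \sum_iw_ip_if'(b_i)\Big\}.
\]
\end{theorem}

The constant $1+\gamma$ is the degree of homogeneity of $F$ in $(w,p)$, so the first inequality would follow from Euler's identity if $F$ were convex. But $F$ is a minimum over $n!$ layouts and is not convex. For a different game, where users announce deadlines and the order is dictated by them, marginal energy costs were shown in \cite{DJV2} to add up to at most $\alpha$ times the energy.

To bound $M_i$ we cut job $i$ into small pieces and insert them one at a time, reoptimizing after each insertion. We then reassemble the job at the position of a random piece. This last step is borrowed from the rounding of preemptive schedules \cite{CMNS}. We also use the standard decomposition of an instance by the ratios $\rho_k=w_k/p_k$, as in \cite{GQSSW}, and an exchange argument of the kind used for dominance rules \cite{BDTV}.

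For the first lemma we lay out more general \emph{items}. Item $k$ has a length $p_k$, a ratio $\rho_k>0$ and a cost $\rho_kp_kf_k(b_k)$. We have $f_k=f$ for a \emph{job}. Every \emph{piece} has the same length $\varepsilon$, the same ratio $\rho$, and $f_k=h$. Here $h$ is an increasing, concave and continuously differentiable function on $[0,\infty)$ with $h'\le f'$.

For a finite union $A$ of bounded intervals of the form $[a,b)$, we write $|A|$ for its length and
\[
X_A(y)=\min\{z\ge y: z\notin A\}.
\]

\begin{lemma}\label{lem:piece}
Consider an optimal layout of jobs and pieces, and let $A_r$ be the union of the intervals of the items with ratio larger than $r$. For every $y\ge0$, adding a piece increases the minimum cost by at most $\varepsilon V(y)+\varepsilon^2\rho h'(0)$, where
\[
V(y)=\rho\,\big(h(y)-f(y)\big)+\int_0^\rho f\big(X_{A_r}(y)\big)\dd r .
\]
\end{lemma}

\begin{proof}
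Number the items from left to right and put $\sigma_l=\rho_lp_lf_l'(b_l)$. Suppose we move item $j$ just behind item $k>j$. Its cost increases by at most $\rho_jp_j(f(b_k)-f(b_j))$, and by concavity each item $l$ with $j<l\le k$ saves at least $p_j\sigma_l$. As the layout is optimal,
\begin{equation}\label{eq:move}
\sum_{j<l\le k}\sigma_l\le\rho_j\big(f(b_k)-f(b_j)\big).
\end{equation}
Concavity also gives $\sigma_j\le\rho_j(f(b_j)-f(a_j))$.

Let $R(z)$ be the ratio of the item covering $z$, with $R(z)=0$ beyond the last item, and let $R_y(z)$ be the minimum of $R$ on $[y,z]$. Cut the sequence $j,j+1,\dots$ into groups, starting a new group whenever the ratio reaches a new minimum. The two inequalities above, applied to the first item of every group, give
\begin{equation}\label{eq:tail}
\sum_{l>j}\sigma_l\le\int_{b_j}^\infty R_y(z)f'(z)\dd z\qquad\text{for } y\in[a_j,b_j).
\end{equation}

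Let $e$ be $0$ or the right end of an item. By concavity, inserting a piece at $e$ costs at most $\varepsilon B(e)+\varepsilon^2\rho h'(0)$, where $B(e)=\rho h(e)+\sum_{l:\,b_l>e}\sigma_l$. It remains to find $e$ with $B(e)\le V(y)$. For $z\geq y$, we have $R_y(z)>r$ exactly when $z<X_{A_r}(y)$. Therefore
\[
V(y)=\rho h(y)+\int_y^\infty\min\{\rho,R_y(z)\}f'(z)\dd z .
\]
Since $h'\le f'$, advancing $y$ to the first point where $R<\rho$ does not increase $V(y)$. So we assume $R(y)<\rho$. If $y$ lies beyond the last item, we take for $e$ the right end of the layout. Otherwise $y\in[a_j,b_j)$ for an item $j$ with $\rho_j<\rho$, which must be a job. By \eqref{eq:tail},
\[
V(y)\ge\rho h(y)+\rho_jf'(b_j)(b_j-y)+\sum_{l>j}\sigma_l .
\]
The right side is concave in $y$, and equals $B(a_j)$ at $a_j$ and $B(b_j)$ at $b_j$. Hence it is at least the smaller of these two values.
\end{proof}

If optimal layouts were sorted by decreasing ratio, we would have $X_{A_r}(y)=\max\{|A_r|,y\}$. They are not sorted in general, but a random choice of $y$ makes up for this. We call $\kappa$ \emph{admissible} if $\kappa=1$, or if $\kappa=7/9$ and $2/3\le\gamma\le7/10$.

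\begin{lemma}\label{lem:random}
Let $\kappa$ be admissible and $b>0$. Let $Y$ be uniform in $[0,b]$ with probability $\kappa$, and equal to $b$ otherwise. If $|A|\le x$, then $\Ex f(X_A(Y))\le f(\max\{x,b\})$.
\end{lemma}

\begin{proof}
For $y\notin A$ we have $X_A(y)=y$. For $y\in A$ put $\phi(y)=|A\cap[0,y)|\le y$. Then $X_A(y)-y\le x-\phi(y)$, so concavity gives $f(X_A(y))-f(y)\le f(x)-f(\phi(y))$. For any $c>0$, the map $\phi$ sends $A\cap[0,c)$ onto an initial segment of $[0,\min\{c,x\})$ and preserves length. Thus
\begin{equation}\label{eq:rearr}
\int_0^cf(X_A(y))\dd y\le\int_0^cf(\max\{x,y\})\dd y .
\end{equation}
With $c=b$ this settles the case $\kappa=1$.

Let now $\kappa=7/9$. By scaling and by increasing $x$ we may assume $b=1\le x$. Since $X_A$ is nondecreasing, there is nothing to prove unless $X_A(1)=x+t$ with $t>0$. Let $[z,x+t)$ be the connected component of $A$ which contains $1$. Then $|A\cap[0,z)|\le z-t$, and in particular $t\le z\le1$. Applying \eqref{eq:rearr} to $A\cap[0,z)$ with $c=z$, we get
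\[
\Ex f(X_A(Y))\le f(x+t)-\kappa L,\qquad L=zf(x+t)-\frac{\gamma(z-t)^{1+\gamma}+z^{1+\gamma}}{1+\gamma}.
\]
We have to show $\kappa L\ge f(x+t)-f(x)$. The left side increases with $x$ and the right side decreases, so we may take $x=1$. Put $u=f(1+t)-1\le\gamma t$. As $L$ is concave in $z$, it is enough to check $z=1$ and $z=t$. For $z=1$,
\[
L=u+\frac{\gamma}{1+\gamma}\big(1-(1-t)^{1+\gamma}\big)\ge u+\frac{\gamma t}{1+\gamma}\ge\frac32u\ge\frac u\kappa .
\]
For $z=t$,
\begin{align*}
\kappa L-u&=\kappa t-\frac{\kappa t^{1+\gamma}}{1+\gamma}-u(1-\kappa t)\\
&\ge\kappa t\Big(1-\frac\gamma\kappa+\gamma t-\frac{t^\gamma}{1+\gamma}\Big)
\ge\kappa t\Big(\frac1{10}+\frac23t-\frac35t^{2/3}\Big).
\end{align*}
The last bracket is smallest at $t=(3/5)^3$, where it equals $1/10-9/125>0$.
\end{proof}

We now fix an optimal layout of all $n$ jobs, with intervals $[a_i,b_i)$, and an admissible $\kappa$. Let $x(r)=\sum_{k:\,\rho_k>r}p_k$. For $0\le v\le p_i$ define
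\[
y_i(v)=b_i\min\Big\{1,\frac{v}{\kappa p_i}\Big\},\qquad z_i(v)=\min\{a_i+v,\ y_i(v)\},
\]
and put
\[
\Gamma_i=\int_0^{p_i}\Big(f\big(z_i(v)+p_i-v\big)-f\big(z_i(v)\big)\Big)\dd v .
\]

\begin{lemma}\label{lem:job}
For every job $i$ we have $\displaystyle M_i\le p_i\int_0^{\rho_i}f(\max\{x(r),b_i\})\dd r+\rho_i\Gamma_i$.
\end{lemma}

\begin{proof}
We drop the index $i$ from $a,b,p,\rho,y,z$, and denote the first term of the bound by $I$. The function $z$ is an increasing bijection from $[0,p]$ to $[0,b]$. Moreover $z(v)-v=\min\{a,(b/(\kappa p)-1)v\}$ is nonnegative and nondecreasing. Define $h$ by
\[
h=f\ \text{ on }[b,\infty),\qquad h'(z(v))=f'\big(z(v)+p-v\big)\ \text{ for }0\le v\le p .
\]
Then $h'$ is positive, continuous, nonincreasing and at most $f'$, as Lemma~\ref{lem:piece} requires. We claim that
\begin{equation}\label{eq:conj}
f(e+p)-h(e+v)\le f\big(z(v)+p-v\big)-h(z(v))\qquad\text{for }e\ge0,\ 0\le v\le p .
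\end{equation}
If $e+v=z(v')$, then $h'(e+v)=f'(e+p+v-v')$. This is at most $f'(e+p)$ for $v'\le v$, and at least $f'(e+p)$ for $v'\ge v$. If $e+v\ge b$, then $h'(e+v)=f'(e+v)\ge f'(e+p)$. So the left side of \eqref{eq:conj} is maximal in $e$ when $e+v=z(v)$, which proves the claim.

\emph{Inserting the pieces.} Let $N$ be a positive integer and $\varepsilon=p/N$. Let $F^{(j)}$ be the minimum cost of a layout of $j$ pieces and the jobs other than $i$, so that $F^{(0)}=F_{-i}$. In such a layout with $j\le N$, we have $|A_r|\le x(r)$ for all $r<\rho$. If $v$ is uniform in $[0,p]$, then $y(v)$ is distributed as $Y$ in Lemma~\ref{lem:random}. We average Lemma~\ref{lem:piece} over this choice and add up the $N$ steps. Since $h-f$ is nonincreasing and $z\le y$, we obtain
\begin{equation}\label{eq:insert}
F^{(N)}-F_{-i}\le I+\rho\int_0^p\big(h(z(v))-f(z(v))\big)\dd v+\varepsilon p\rho h'(0).
\end{equation}

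\emph{Reassembling the job.} Take an optimal layout with $N$ pieces, and let $e_j$ be the total length of the jobs to the left of the $j$-th piece. This piece costs $\rho\varepsilon h(e_j+j\varepsilon)$. Choose one piece uniformly at random, replace it by job $i$, and delete the other pieces. The expected right end of every other job is unchanged, so by concavity its expected cost does not increase. Hence
\[
F\le F^{(N)}+\rho\varepsilon\sum_{j=1}^N\big(f(e_j+p)-h(e_j+j\varepsilon)\big).
\]
We bound each term by \eqref{eq:conj} with $v=j\varepsilon$, add \eqref{eq:insert}, and let $N\to\infty$. The two integrals of $h(z(v))$ cancel, and $F-F_{-i}\le I+\rho\Gamma_i$ remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
We first show that for every $r$,
\begin{equation}\label{eq:layer}
\sum_{i:\,\rho_i>r}\Big((1+\gamma)\int_{b_i-p_i}^{b_i}f(z)\dd z-p_if(\max\{x(r),b_i\})\Big)\ge0 .
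\end{equation}
Each term is nondecreasing in $b_i$, because $f(b_i)-f(b_i-p_i)\ge p_if'(b_i)$. So we may slide these intervals to the left until they tile $[0,x(r))$. The sum is then $x(r)^{1+\gamma}-x(r)f(x(r))=0$.

Define
\[
d_i=\int_0^{p_i}\big(f(b_i)-f(a_i+v)\big)\dd v\ \ge\ \tfrac12p_i^2f'(b_i).
\]
Then $\sum_i\rho_i\int_{a_i}^{b_i}f=F-\sum_i\rho_id_i$. Integrating \eqref{eq:layer} over $r>0$ and using Lemma~\ref{lem:job}, we get
\begin{equation}\label{eq:sum}
\sum_iM_i\le(1+\gamma)F+\sum_i\rho_i\big(\Gamma_i-(1+\gamma)d_i\big).
\end{equation}
We estimate the last sum in two ways, again dropping the index $i$.

\emph{First estimate.} The function $f'$ is convex and decreasing, and $z(v)\le a+v\le b$. Moreover $z(v)=y(v)$ whenever $z(v)<a+v$. Hence
\begin{align*}
\Gamma-d&=\int_0^p\int_0^{p-v}\big(f'(z(v)+t)-f'(a+v+t)\big)\dd t\dd v\\
&\le\int_0^p(p-v)\big(f'(y(v))-f'(b)\big)\dd v=\tfrac12p^2f'(b)\,\theta(\kappa,\gamma),
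\end{align*}
where
\[
\theta(\kappa,\gamma)=2\int_0^\kappa(1-u)\big((u/\kappa)^{\gamma-1}-1\big)\dd u=(1-\gamma)\Big(\frac{2\kappa}{\gamma}-\frac{\kappa^2}{1+\gamma}\Big).
\]
It follows that
\[
\rho\big(\Gamma-(1+\gamma)d\big)\le\tfrac12\big(\theta(\kappa,\gamma)-\gamma\big)\,wpf'(b).
\]
The integral form shows that $\theta$ decreases with $\gamma$. We have
\[
\theta\big(\tfrac79,\tfrac23\big)=\tfrac{266}{405}<\tfrac23,\qquad
\theta\big(1,\tfrac7{10}\big)=\tfrac{81}{119}<\tfrac7{10},\qquad
\theta\big(1,\tfrac12\big)=\tfrac53 .
\]
If $\alpha\ge3$, that is $\gamma\ge2/3$, we take $\kappa=7/9$ for $\gamma\le7/10$ and $\kappa=1$ otherwise. The last sum in \eqref{eq:sum} is then nonpositive. For any $\alpha\ge2$, the choice $\kappa=1$ bounds it by $\sum_iw_ip_if'(b_i)$.

\emph{Second estimate.} Let $\kappa=1$, so that $z(v)=bv/p$, and put $s=\sqrt{p/b}$. Direct integration and the inequality $1-s^{2\gamma}\le2\gamma(1-s)$, valid for $\gamma\geq1/2$, give
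\[
\frac{\Gamma}{pf(b)}=\frac{s^2(1-s^{2\gamma})}{(1+\gamma)(1-s^2)}\le\frac{2\gamma}{1+\gamma}\cdot\frac{s^2}{1+s},
\]
where the case $s=1$ follows by continuity. Also $d\ge\frac12\gamma s^2pf(b)$. With $\mu=(1+\gamma)^2/4<1$ we obtain
\[
\frac{\Gamma-(1+\gamma)d}{pf(b)}\le\frac{2\gamma}{1+\gamma}\cdot\frac{s^2(1-\mu-\mu s)}{1+s}
\le\frac{2\gamma}{1+\gamma}\cdot\frac{4(1-\mu)^3}{27\mu^2}
=\frac1\alpha\cdot\frac{2\gamma(1-\gamma)^2(3+\gamma)^3}{27(1+\gamma)^5}.
\]
Both $\gamma(1-\gamma)^2$ and $(3+\gamma)^3/(1+\gamma)^5$ decrease on $[1/2,1)$. At $\gamma=1/2$ the last fraction equals $343/6561<1/19$. Since $\sum_i\rho_ip_if(b_i)=F$, the last sum in \eqref{eq:sum} is at most $F/(19\alpha)$.

\emph{Equal workloads.} Assume $w_i=1$ and $p_1\le\dots\le p_n$. This order is optimal, and stays optimal when a job is deleted. So
\[
\sum_iM_i=F+\sum_k\sum_{i<k}\big(f(b_k)-f(b_k-p_i)\big).
\]
By concavity and $p_i\le p_k$, the inner sum for $k\geq2$ is at most $\frac{a_k}{p_k}(f(b_k)-f(a_k))\le a_kf'(a_k)\le\gamma f(b_k)$. This gives $\sum_iM_i\le(1+\gamma)F$.
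\end{proof}

\subsection{Mechanism design problem}

Let $\beta^*(\alpha)$ be the least $\beta$ such that, for all $n$ and all workloads, there is an efficient, strategyproof, nonnegative and $\beta$-budget-balanced mechanism.

\begin{theorem}\label{thm:main}
We have $\beta^*(\alpha)=\alpha$ for $\alpha\ge3$, and $\alpha\le\beta^*(\alpha)\le\alpha+1/19$ for $2\le\alpha<3$. More precisely, the following holds for $\alpha\ge2$.
\begin{enumerate}
\item[(a)] Every efficient, strategyproof and nonnegative mechanism collects at least $\alpha E-\sum_ip_i\ell_i$ on every instance. If it is $\beta$-budget-balanced for the workloads $w$, then
\[
\beta\ge\alpha\Big(1-\frac{2\max_iw_i}{\sum_iw_i}\Big).
\]
\item[(b)] The pivotal mechanism is efficient, strategyproof, nonnegative and voluntary. It collects at least $E$ and at most $\alpha E+\min\{E/19,\sum_ip_i\ell_i\}$. If $\alpha\ge3$, or if all workloads are equal, it collects at most $\alpha E$.
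\end{enumerate}
\end{theorem}

Part (a) rests on the fact, known for queues of fixed speed \cite{Dolan}, that a user pays for the waiting he inflicts on the others. Part (b) is to be compared with the factor $\alpha+1$ of \cite{DJV1} for a fixed order. Together they show that the factor $\alpha$ is typical. Whenever the execution times account for a vanishing part of the total delay cost, the pivotal mechanism collects $(\alpha+o(1))E$, and no mechanism in this class collects less.

\begin{proof}
Summing \eqref{eq:delete} over $i$ and using \eqref{eq:opt}, we get
\[
\sum_iC_i^*\ge E+\sum_kp_k(t_k-\ell_k)=\alpha E-\sum_kp_k\ell_k .
\]
In particular $\sum_iC_i^*\ge E$, and Lemma~\ref{lem:groves} gives the first claim of (a). For the second claim, take $p=w$ and let $W=\sum_iw_i$. Comparing sums with integrals,
\[
\sum_kp_k\ell_k=c_\alpha\sum_kw_k^2f'(b_k)\le c_\alpha W^\gamma\max_kw_k,
\qquad
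\alpha E=c_\alpha F\ge\frac{c_\alpha W^{1+\gamma}}{2}.
\]
This proves (a), and equal workloads with $n\to\infty$ give $\beta^*(\alpha)\ge\alpha$. Part (b) follows from Lemma~\ref{lem:groves}, Theorem~\ref{thm:marg}, and the identities \eqref{eq:opt} and \eqref{eq:total}.
\end{proof}

\section{Cost shares with rebates}

We now allow negative cost shares. By Lemma~\ref{lem:groves}, an efficient, strategyproof and voluntary mechanism is the pivotal mechanism followed by nonnegative rebates, where the rebate of a user does not depend on his own announcement. One might hope that in a large population the surplus is predictable without any single announcement, and can be returned almost entirely. We construct an example where this fails.

\subsection{Optimization problem}

The example has two large jobs and $n-2$ small ones:
\begin{equation}\label{eq:example}
w_1=f(4)-f(3),\qquad w_2=f(4)-f(2),\qquad w_j=\frac{20}{n-2}\quad(j\ge3).
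\end{equation}
Its point is that every single user can reverse the optimal order of the two large jobs. In this section $k$ is a fixed positive integer, and asymptotic notation refers to $n\to\infty$ with $k$ and $\alpha$ fixed. Put $\delta=1/(2k(n-2))$. For $\xi\in\{-k,\dots,k\}^n$ we write $Z=\sum_{j=1}^n\xi_j$ and consider the penalties
\[
p_1=1+\lambda_1\delta\xi_1,\qquad p_2=2+\lambda_2\delta\xi_2,\qquad p_j=(2k+\xi_j)\delta\quad(j\ge3).
\]

\begin{lemma}\label{lem:example}
There are constants $\lambda_1,\lambda_2,G_0,\eta_0,\eta_1,\eta_2$ and $J>0$, depending only on $\alpha$, such that for large $n$ we have $F=Q+G\le120$ with $Q,G\ge0$ as follows. The term $Q$ depends only on $\xi_3,\dots,\xi_n$, and changes by at most $40/(n-2)$ when one of them changes. For $|Z|\le3k$,
\[
G=G_0+\delta(\eta_0Z+\eta_1\xi_1+\eta_2\xi_2)-\tfrac12J\delta|Z|+O(n^{-2}).
\]
\end{lemma}

\begin{proof}
For large $n$ the total workload is at most $24$ and the total penalty at most $5$, so $F\le120$. The large jobs have ratio at most $4$, and the small jobs have ratio at least $40/3$. Suppose that in an optimal layout a small job $l$ lies immediately to the right of a large job $j$. Then $b_l\le2a_l$, and \eqref{eq:move} gives $\rho_lf'(b_l)\le\rho_jf'(a_l)\le2\rho_jf'(b_l)$, a contradiction. So all small jobs lie to the left of the large ones.

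Let $Q$ be the minimum cost of the small jobs alone. For each order of these jobs, the derivative of their cost in any $p_j$ is at most
\[
\frac{20}{n-2}\sum_{l=1}^{n-2}f'\Big(\frac{l}{2(n-2)}\Big)\le40f(1/2)\le40 .
\]
Since $p_j$ ranges over an interval of length $1/(n-2)$, the claim on $Q$ follows.

With $T=\sum_{j\ge3}p_j=1+\delta(Z-\xi_1-\xi_2)$, the large jobs cost $G=\min\{G_1,G_2\}$, where
\[
G_1=w_1f(T+p_1)+w_2f(T+p_1+p_2),\qquad G_2=w_2f(T+p_2)+w_1f(T+p_1+p_2).
\]
At $(T,p_1,p_2)=(1,1,2)$ the difference $\Delta=G_1-G_2$ vanishes, and its partial derivatives are
\begin{align*}
\Delta_1&=w_2f'(4)+w_1\big(f'(2)-f'(4)\big)>0,\\
\Delta_2&=-w_1f'(4)-w_2\big(f'(3)-f'(4)\big)<0,\\
\Delta_T&=w_1w_2\Big(\frac{f'(2)-f'(4)}{f(4)-f(2)}-\frac{f'(3)-f'(4)}{f(4)-f(3)}\Big).
\end{align*}
The two fractions are the averages of $-f''(z)/f'(z)=(1-\gamma)/z$ over $[2,4]$ and over $[3,4]$, with weight $f'$. Hence $J=\Delta_T$ is positive. With $\lambda_1=J/\Delta_1$ and $\lambda_2=J/\Delta_2$, we get $\Delta=J\delta Z+O(n^{-2})$ for $|Z|\le3k$. The expansion follows from $G=\frac12(G_1+G_2)-\frac12|\Delta|$.
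\end{proof}

\subsection{Mechanism design problem}

\begin{theorem}\label{thm:rebate}
For every $\alpha\ge2$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and an efficient, strategyproof and voluntary mechanism is $\beta$-budget-balanced for the workloads \eqref{eq:example}, then $\beta\ge1+c$.
\end{theorem}

This differs from the assignment of a fixed number of identical objects, where voluntary mechanisms with rebates retain an exponentially small part of the surplus \cite{GC,Moulin}. For the public project problem, without a participation constraint, Guo \cite{Guo} also obtains a vanishing loss. Alternating sums are the classical tool for ruling out exact budget balance \cite{Walker}, and we use a version concentrated near the tie $Z=0$. The resulting constant $c$ is very small, and we do not determine its best value.

\begin{proof}
Let $u_i=(p_it_i+C_i)/c_\alpha$. By Lemma~\ref{lem:groves}, $u_i-F$ does not depend on $\xi_i$. Budget balance and \eqref{eq:opt} give
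\begin{equation}\label{eq:bb}
0\le\sum_iu_i-F\le(\beta-1)F/\alpha\le60(\beta-1).
\end{equation}
The mechanism is voluntary, so $u_i\le M_i$ and therefore $|u_i|\le2M_i-u_i$. Theorem~\ref{thm:marg} gives $\sum_iM_i\le2F$. Hence
\begin{equation}\label{eq:bounded}
\sum_i|u_i|\le480 .
\end{equation}

Draw the $\xi_i$ independently, with $\xi_i+k$ binomial with parameters $2k$ and $1/2$. Let $\Ex_i$ denote the average over $\xi_i$ alone, and let $q=\Pr[Z=0]$. For each fixed integer $z$, both $\Pr[Z=z]$ and $\Pr[Z-\xi_i=z]$ are $(1+o(1))q$, and the former is at most $q$. Define on the integers
\[
\psi(z)=(-1)^z\Pr[\xi_1=z],\qquad\chi(z)=\Ex\,\psi(z+\xi_1).
\]
Their generating functions are $\big((2-t-t^{-1})/4\big)^k$ and $\big((2-t^2-t^{-2})/16\big)^k$. So $\psi$ is supported in $[-k,k]$, $\chi$ is supported in $[-2k,2k]$, and
\[
\sum_z\psi(z)=0,\qquad\sum_z|\psi(z)|=1,\qquad\sum_z|\chi(z)|=4^{-k}.
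\]
Also $\psi$ is $-1/4$ times the second difference of the corresponding function for $k-1$. Summing by parts twice gives
\[
\sum_z|z|\psi(z)=-\frac12\binom{2k-2}{k-1}4^{1-k}\le-\frac1{4k}.
\]
Finally, for every function $H$ of $\xi$ we have
\begin{equation}\label{eq:adjoint}
\Ex[\psi(Z)\,\Ex_iH]=\Ex[\chi(Z-\xi_i)\,H].
\end{equation}

Since $u_i-\Ex_iu_i=F-\Ex_iF$, we can evaluate in two ways the quantity
\[
S=\frac1q\,\Ex\Big[\psi(Z)\sum_i(F-\Ex_iF)\Big]=\frac1q\,\Ex\Big[\psi(Z)\sum_i(u_i-\Ex_iu_i)\Big].
\]

For the first expression we use Lemma~\ref{lem:example}. Only profiles with $|Z|\le3k$ are involved. The function $\sum_i(Q-\Ex_iQ)$ is at most $40$ in absolute value and does not depend on $\xi_1$. By \eqref{eq:adjoint} it contributes at least $-40\cdot4^{-k}-o(1)$. The operator $H\mapsto\sum_i(H-\Ex_iH)$ annihilates constants and fixes linear forms, so the affine part of $G$ contributes $o(1)$. So does the error term. By \eqref{eq:adjoint} and symmetry, the term in $|Z|$ contributes
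\[
-\frac{Jn\delta}{2q}\Big(\Ex\big[\psi(Z)|Z|\big]-\Ex\big[\chi(Z-\xi_1)|Z|\big]\Big)\ge\frac{J}{4k}\Big(\frac1{4k}-3k\,4^{-k}\Big)-o(1).
\]
Altogether,
\[
S\ge\frac{J}{16k^2}-(J+40)4^{-k}-o(1).
\]

For the second expression we write, using \eqref{eq:adjoint},
\[
qS=\Ex\Big[\psi(Z)\Big(\sum_iu_i-F\Big)\Big]+\Ex[\chi(Z-\xi_1)Q]+\Ex[\psi(Z)G]-\sum_i\Ex[\chi(Z-\xi_i)u_i].
\]
The first term is at most $60(\beta-1)q$ by \eqref{eq:bb}. The second is at most $(120\cdot4^{-k}+o(1))q$. The third is $o(q)$, because $G=G_0+o(1)$ and $\sum_z\psi(z)=0$. In the last term, $|\chi(Z-\xi_i)|$ is at most $4^{-k}$ and vanishes unless $|Z|\le3k$. By \eqref{eq:bounded} this term is at most $480(6k+1)4^{-k}q$ in absolute value.

Comparing the two evaluations,
\[
60(\beta-1)\ge\frac{J}{16k^2}-\big(J+160+480(6k+1)\big)4^{-k}-o(1),
\]
where the $o(1)$ term does not depend on the mechanism. We choose $k$, depending only on $\alpha$, so that the right side exceeds $J/(32k^2)$ for all large $n$. The theorem follows with $c=J/(1920k^2)$.
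\end{proof}

\end{document}
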